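\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,graphicx,stmaryrd}

\newcommand{\A}{\mathbb{A}}
\newcommand{\new}{\reflectbox{$\mathsf{N}$}}
\newcommand{\fix}{\curlywedge}
\newcommand{\fresh}{\mathrel{\#}}
\newcommand{\Perm}{\mathrm{Perm}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ess}{\mathrm{ess}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tv}{\mathsf{v}}

\begin{document}
\title{The Finitary Cases of Nominal Unification Modulo Flat, Monoidal and Boolean Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nominal Unification Modulo Flat, Monoidal and Boolean Theories}
\institute{}
\maketitle

\begin{abstract}
Nominal unification solves equations between terms with binders. Modulo commutativity it is finitary, provided that solutions may contain permutation fixed-point constraints. We extend this result to a classification, comparing unifiers on the variables of the problem. We consider finite disjoint unions of non-trivial theories of three kinds: flat theories, whose axioms have depth at most one; monoidal theories, with or without zero; and theories of sets of Boolean connectives. Nominal unification modulo such a union is finitary exactly when each monoidal component has finitary first-order unification with constants and each set of connectives is affine, conjunctive or disjunctive. Under effectivity assumptions, which hold for exclusive-or and for Abelian groups with commuting homomorphisms, a finite complete set of unifiers is computable. We also show that finitary first-order unification does not suffice in general. Nominal unification modulo Boolean algebras is nullary, and a single variable-permuting axiom of depth two gives a second counterexample.
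\end{abstract}

\section{Introduction}

The syntax of a logic or a process calculus usually has two features that prevent us from comparing expressions as trees: bound names may be renamed, and some operators obey algebraic laws. The nominal approach of Gabbay and Pitts~\cite{GP} deals with the first feature by means of atoms, permutations and an abstraction construct $[a]t$. In the absence of algebraic laws, every solvable nominal unification problem has a most general solution, made of a substitution and freshness constraints~\cite{UPG}.

With a commutative operator, finitely many solutions of this form no longer suffice~\cite{NomC}. The remedy proposed in~\cite{AFN} is to allow fixed-point constraints $\pi\fix X$ in solutions. Caires-Santos, Fern\'andez and Nantes-Sobrinho~\cite{CFN} developed $\new$-quantified fixed-point constraints, with a semantics in arbitrary nominal sets, and showed that they make nominal unification modulo commutativity ($\mathsf C$) finitary. With Gabbay, they have since extended the proof system to arbitrary equational theories~\cite{CFGN}.

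For which theories does the finitarity theorem extend as well? One might expect it to hold whenever first-order unification is finitary. However, the method used for $\mathsf C$ decomposes constraints along the structure of terms, and most theories do not permit this. Modulo exclusive-or, for example, an atom can be fresh for $X\oplus Y$ while being fresh for neither $X$ nor $Y$.

\paragraph*{Contributions.}
We answer the question for finite disjoint unions of non-trivial flat theories, monoidal theories and theories of Boolean connectives (Theorem~\ref{thm:main}). Such a union is finitary if and only if each of its components passes the following test.
\begin{itemize}
\item A \emph{flat} theory always passes. This class contains $\mathsf C$, and also non-linear, collapsing and non-regular axioms such as $f(x,x)=x$ and $m(x,y,y)=x$.
\item A \emph{monoidal} theory, with or without zero, passes exactly when its first-order unification with constants is finitary.
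\item The theory of a set of \emph{connectives} passes exactly when they are all affine, all conjunctive or all disjunctive.
\end{itemize}
When the components are given effectively, we obtain a unification algorithm. As usual in equational unification, we compare unifiers on the variables of the problem. For flat theories the result also holds when they are compared on all variables, as in~\cite{CFN}.

We also refute the expectation above. Modulo Boolean algebras, whose first-order unification is unitary with constants and finitary with free symbols~\cite{BJS}, some nominal problem has no minimal complete set of unifiers. Finitarity fails for every theory with distributive lattice operations and a non-trivial finite model (Theorem~\ref{thm:lattice}). Moreover, one variable-permuting axiom of depth two has finitary first-order unification with free symbols, but non-finitary nominal unification (Theorem~\ref{thm:depth}). Thus the depth bound on flat theories cannot be raised.

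All proofs are given in the Appendix.

\section{Preliminaries}\label{sec:prelim}

This section fixes our notation. For background we refer to~\cite{Pitts} on nominal sets and to~\cite{BSn} on unification.

\subsubsection*{Nominal Syntax.}
Let $\A$ be a countably infinite set of atoms. For $B\subseteq\A$, the group $\Perm(B)$ consists of the finite permutations that move only atoms of $B$, and $\Fix(B)$ of those that move no atom of $B$. Terms are given by
\[ s,t ::= a \mid \pi\cdot X\mid f(t_1,\dots,t_n)\mid [a]t, \]
with the usual actions of permutations and substitutions, which commute. A term is \emph{over $B$} if its atoms, including those moved by its permutations, lie in $B$. We write $\bot$ for the term $[a]a$, where $a$ is any atom at hand.

\subsubsection*{Nominal Sets and Models.}
An element $x$ of a nominal set has a least finite support $\supp(x)$, and $a\fresh x$ means $a\notin\supp(x)$. Equivariant maps do not enlarge supports. The nominal set $[\A]M$ consists of the abstractions $\langle a\rangle x$ with $x\in M$. We have $\supp(\langle a\rangle x)=\supp(x)\setminus\{a\}$, and
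\begin{equation}\label{eq:alpha}
\langle a\rangle x=\langle b\rangle y \iff (a=b,\ x=y)\ \text{ or }\ (a\neq b,\ a\fresh y,\ x=(a\ b)\cdot y).
\end{equation}

A \emph{theory} $E$ is a set of first-order identities over a signature. It is \emph{non-trivial} if it does not prove $x=y$. Following~\cite{CFN}, a \emph{nominal model} of $E$ is a nominal set with equivariant operations satisfying $E$, an injective equivariant interpretation $\mathtt{atom}$ of the atoms, and an equivariant map $\mathtt{abs}$ with $a\fresh\mathtt{abs}(a,x)$. In every model the value of $\bot$ has empty support. Also, the right-hand side of~(\ref{eq:alpha}) implies $\mathtt{abs}(a,x)=\mathtt{abs}(b,y)$, since swapping two fresh atoms fixes an element.

\subsubsection*{Fixed-Point Contexts and Unifiers.}
A \emph{context} $\Psi$ is a finite set of constraints $\pi\fix X$ under a quantifier $\new\bar c$, read ``for fresh distinct atoms $\bar c$''. A valuation $\varsigma$ satisfies $\Psi$ if $\new\bar c.\,\pi\cdot\varsigma(X)=\varsigma(X)$ for each constraint. In a context, $a\fresh X$ abbreviates $\new c.\,(a\ c)\fix X$.

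We write $\Psi\vDash s\approx t$ or $\Psi\vDash a\fresh t$ if the conclusion holds in all nominal models of $E$, under all valuations satisfying $\Psi$. Proof systems for this semantics are studied in~\cite{CFGN,CFN}; we use only the semantics. We write $\Phi\vDash\Psi\delta$ if, whenever $\Phi$ is satisfied, the values of the terms $X\delta$ satisfy $\Psi$. In that case,
\begin{equation}\label{eq:subst}
\Psi\vDash s\approx t \ \Rightarrow\ \Phi\vDash s\delta\approx t\delta,
\qquad
\Psi\vDash a\fresh t\ \Rightarrow\ \Phi\vDash a\fresh t\delta .
\end{equation}

\begin{definition}[Unifiers]
A \emph{problem} $P$ is a finite set of constraints $s\approx t$ and $a\fresh t$. A \emph{unifier} of $P$ is a pair $(\Psi,\sigma)$ with $\Psi\vDash P\sigma$. We write $(\Psi,\sigma)\lesssim(\Phi,\tau)$ if there is a $\delta$ with $\Phi\vDash\Psi\delta$ and $\Phi\vDash X\sigma\delta\approx X\tau$ for all $X\in\Var(P)$. A set of unifiers is \emph{complete} if every unifier lies above one of its members. Nominal $E$-unification is \emph{finitary} if every problem has a finite complete set, and \emph{nullary} if some problem has no minimal complete set.
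\end{definition}

Two conventions differ from~\cite{CFN}. First, our $\new$-quantified names occur only in contexts. Such a name in a term is read as an ordinary atom, constrained to be fresh for the variables. Second, we compare unifiers on $\Var(P)$. If all variables are compared, even first-order $\mathsf{AC}$-unification is not finitary~\cite{BF}.

\subsubsection*{Equational Theories.}
A theory is \emph{flat} if each side of each axiom is a variable or a symbol applied to variables. Its signature may contain free symbols.

A theory is \emph{monoidal} over a semiring $S$ if its terms, up to provable equality, are the linear forms $\sum_j s_jx_j$ with $s_j\in S$, with the usual substitution~\cite{Baa89,Nutt}. For instance, $\mathsf{ACU}$, Abelian groups and exclusive-or are monoidal over $\mathbb N$, $\mathbb Z$ and $\mathbb F_2$. A theory is \emph{monoidal without zero} if its terms are the non-zero linear forms, as for $\mathsf{AC}$ and $\mathsf{ACI}$. Closure under substitution then forces sums and products of non-zero scalars to be non-zero. From now on, ``monoidal'' covers both cases.

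The \emph{theory of a set $F$ of connectives} consists of all identities of the algebra $(\{0,1\},F)$. We call $F$ \emph{affine}, \emph{conjunctive} or \emph{disjunctive} if each member has the form $k*x_{j_1}*\dots*x_{j_n}$, with $k\in\{0,1\}$ and $n\geq0$, where $*$ is $\oplus$, $\wedge$ or $\vee$ respectively.

\paragraph{\bf Standing Assumption.}
Throughout, $E=E_0\cup\dots\cup E_m$ is a union of non-trivial theories over disjoint signatures $\Sigma_0,\dots,\Sigma_m$, and $E_0$ is flat, possibly empty. The other components are arbitrary unless stated otherwise.

\section{Free Models}\label{sec:free}

In this section we reduce validity to equality in one model, whose elements decompose into layers belonging to single components.

Let $U$ be a non-empty set. For $i\geq1$, let $T_i(U)$ be the set of $\Sigma_i$-terms over $U$ modulo $E_i$. Let $T_0(U)$ be the set of expressions $u$ and $f(u_1,\dots,u_n)$, with $f\in\Sigma_0$ and $u,u_j\in U$, modulo the equivalence generated by the axioms of $E_0$ with their variables replaced by elements of $U$.

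In both cases, maps between sets act on classes, and a class has a value under any map from $U$ to a model of $E_i$. An inclusion $U\subseteq U'$ has a retraction, so we may regard $T_i(U)$ as a subset of $T_i(U')$. By non-triviality, $U\subseteq T_i(U)$. The remaining classes are called \emph{proper} and form the set $T_i^+(U)$.

An element is \emph{essential} in a class $\varphi$ if it occurs in every member of $\varphi$, after $U$ has been enlarged to an infinite set. These elements form the set $\ess(\varphi)$. For a linear form they are the elements with non-zero coefficient, and for a Boolean function those on which it depends.

\begin{lemma}[Essential elements]\label{lem:ess}
Let $\varphi\in T_i(U)$.
\begin{enumerate}
\item The set $\ess(\varphi)$ is a finite subset of $U$, independent of the enlargement. For $u\in U$ we have $\ess(u)=\{u\}$.
\item For each $w\in U$, some member of $\varphi$ uses only elements of $\ess(\varphi)\cup\{w\}$.
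\item The value of $\varphi$ under a map $h$ depends only on the restriction of $h$ to $\ess(\varphi)$.
\end{enumerate}
\end{lemma}

For a nominal set $V$, put $M_0=V\sqcup\A$ and
\[
M_{n+1}=M_0\ \sqcup\ [\A]M_n\ \sqcup\ T_0^+(M_n)\ \sqcup\ \bigsqcup_{i\geq1}T_i^+(\{x\in M_n\mid x\text{ is not of sort }i\}),
\]
where an element has \emph{sort} $i$ if it belongs to the summand $T_i^+$. These nominal sets form an increasing chain, whose union we call $M(V)$. The \emph{rank} of $x$ is the least $n$ with $x\in M_n$. Sorts and ranks are invariant under permutations, and $x$ has smaller rank than $\langle a\rangle x$.

For $i\geq1$, let $U_i$ be the set of elements not of sort $i$. Then
\[ M(V)=U_i\sqcup T_i^+(U_i)=T_i(U_i), \]
so $M(V)$ is the free $E_i$-algebra on $U_i$. For $f\in\Sigma_0$, interpret $f(x_1,\dots,x_n)$ as its class if that is proper, and otherwise as the element of $M(V)$ that the class contains. Finally, put $\mathtt{atom}(a)=a$ and $\mathtt{abs}(a,x)=\langle a\rangle x$.

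\begin{lemma}[Freeness]\label{lem:free}
$M(V)$ is a nominal model of $E$, and the following hold.
\begin{enumerate}
\item The essential elements of a proper class $x$ have smaller rank than $x$, and $\supp(x)$ is the union of their supports.
\item Every equivariant map from $V$ to a nominal model of $E$ extends to an equivariant map on $M(V)$ that preserves atoms, abstraction and all operations.
\end{enumerate}
\end{lemma}

Let $B$ be a non-empty finite set containing the unquantified atoms of a context $\Phi$, and choose the quantified names outside $B$. Let $K_X$ be the group generated by $\Fix(B)$ and the permutations $\pi$ with $\pi\fix X$ in $\Phi$. The \emph{generic model} $M(\Phi,B)$ is $M(V)$ for $V=\bigsqcup_X\Perm(\A)/K_X$. We write $\sem t$ for the value of $t$ when each $X$ is sent to the coset $K_X$. An element is \emph{definable} if it is the value of a term over $B$.

\begin{lemma}[Generic model]\label{lem:generic}
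Let $s,t$ be terms over $B$, and let $a\in B$.
\begin{enumerate}
\item $\Phi\vDash s\approx t$ iff $\sem s=\sem t$, and $\Phi\vDash a\fresh t$ iff $a\fresh\sem t$.
\item The essential elements of a definable proper class are definable.
\end{enumerate}
\end{lemma}

\section{Nominal $E$-Unification}\label{sec:unif}

We now extract a bounded amount of information from an arbitrary unifier, and use it to build a more general one.

Fix a problem $P$ over a non-empty finite set $A$ of atoms, and put $G=\Perm(A)$. Let $\mathcal T$ be the least set of terms that contains $\bot$ and the terms and variables of $P$, and is closed under subterms and under $G$. This set is finite.

\subsection{Profiles and Compressions}

Let $(\Phi,\tau)$ be a unifier of $P$. Choose $B\supseteq A$ large enough for $\Phi$ and $\tau$, and work in $M=M(\Phi,B)$. Put
\[
|s|=\sem{s\tau},\qquad \Omega=\{|s| : s\in\mathcal T\},\qquad \Omega_i=\Omega\cap U_i,\qquad \ell(x)=\supp(x)\cap A .
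\]
We call $\ell(x)$ the \emph{label} of $x$. The sets $\Omega$ and $\Omega_i$ are $G$-invariant and contain $|\bot|$.

\begin{definition}[Profile]
The \emph{profile} of $(\Phi,\tau)$ records which terms of $\mathcal T$ have equal values, the sorts and labels of these values, and how their ranks compare.
\end{definition}

A problem has finitely many profiles. We identify $\Omega$ with the corresponding quotient of $\mathcal T$, so that unifiers with the same profile share the $G$-set $\Omega$.

An element of $\Omega$ of sort $i\geq1$ may have arbitrarily many essential elements outside $\Omega$. The next definition describes how to replace them with a few new generators. A \emph{labelled set} is a finite $G$-set $W$ with a $G$-equivariant map $\ell$ to the subsets of $A$. A \emph{realisation} of $W$ is a $G$-equivariant map $d:W\to M$ with definable values such that $\ell(d(w))\subseteq\ell(w)$.

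\begin{definition}[Compression]\label{def:compression}
Let $i\geq1$. An \emph{$i$-compression} of $(\Phi,\tau)$ consists of a labelled set $W$ and a $G$-equivariant map $\rho:\Omega\to T_i(\Omega_i\sqcup W)$ such that:
\begin{description}
\item[(C1)] $\rho(u)=u$ for $u\in\Omega_i$.
\item[(C2)] $\rho(|f(s_1,\dots,s_n)|)=f(\rho|s_1|,\dots,\rho|s_n|)$ for $f(s_1,\dots,s_n)\in\mathcal T$ with $f\in\Sigma_i$.
\item[(C3)] If $\omega$ has sort $i$ and $y\in\ess(\rho(\omega))$, then $\ell(y)\subseteq\ell(\omega)$. If also $y\in\Omega_i$, then $y$ has smaller rank than $\omega$.
\item[(C4)] For some realisation $d$ of $W$, each $\rho(\omega)$ evaluates to $\omega$ under the map that is the identity on $\Omega_i$ and $d$ on $W$.
\end{description}
The component $E_i$ is \emph{compressible} if, for each problem and profile, some finite list of pairs $(W,\rho)$ contains an $i$-compression of every unifier with that profile.
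\end{definition}

\subsection{$\mathtt{Unif}_E$: Building Unifiers from Profiles}\label{ssec:build}

Take a unifier with compressions $(W_i,\rho_i)$ for $1\leq i\leq m$. Figure~\ref{fig:gamma} assigns a term $\gamma(\omega)$ to each $\omega\in\Omega$, by recursion on rank. Its first four cases are disjoint and $G$-invariant. The elements that fall under none of them form a labelled set $W_0$.

For each orbit of $W_0\sqcup\dots\sqcup W_m$, choose a representative $w$ and a variable $Z_w$, distinct for distinct orbits. Let $\Psi$ consist of the constraints
\[
h\fix Z_w\quad(h\in G,\ hw=w),\qquad\qquad a\fresh Z_w\quad(a\in A\setminus\ell(w)).
\]
For $y$ in the orbit of $w$, choose $g$ with $y=gw$ and put $z(y)=g\cdot Z_w$. Finally, define $X\sigma=\gamma(|X|)$ for $X\in\Var(P)$.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}p{4.3cm}@{\quad}p{5.6cm}}
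\hline
 & Form of $\omega$ & The term $\gamma(\omega)$\\
\hline
(atom) & $|a|$, with $a\in A$ & $a$\\
(abs) & $|[a]s|$, with $[a]s\in\mathcal T$ & $[a]\gamma(|s|)$\\
(flat) & the proper class of $f(|s_1|,\dots,|s_n|)$, with $f\in\Sigma_0$ and $f(s_1,\dots,s_n)\in\mathcal T$ & $f(t_1,\dots,t_n)$, where $t_j=\gamma(|s_j|)$ if $|s_j|$ is essential and $t_j=\bot$ otherwise\\
(layer) & of sort $i\geq1$ & a member of $\rho_i(\omega)$, with essential $u\in\Omega_i$ replaced by $\gamma(u)$, essential $y\in W_i$ by $z(y)$, and all other elements by $\bot$\\
(var) & any other & $z(\omega)$\\
\hline
\end{tabular}
\caption{Definition of $\gamma$. If several terms of $\mathcal T$ witness a case, any one is chosen.}
\label{fig:gamma}
\end{figure}

\begin{theorem}[Correctness]\label{thm:correct}
The pair $(\Psi,\sigma)$ is a unifier of $P$, and $(\Psi,\sigma)\lesssim(\Phi,\tau)$.
\end{theorem}

The construction uses only the profile and the compressions. In particular, the equalities among the $|s_j|$ determine whether the class in (flat) is proper, and which of its arguments are essential. The procedure $\mathtt{Unif}_E$ runs through all candidate profiles and all pairs on the lists of Definition~\ref{def:compression}. It builds $(\Psi,\sigma)$ whenever the construction is defined, and keeps the results that unify $P$.

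\begin{corollary}\label{cor:finitary}
If $E_1,\dots,E_m$ are compressible, then nominal $E$-unification is finitary. If $m=0$, it is finitary even when unifiers are compared on all variables.
\end{corollary}

\subsection{Compressible Theories}

Consider a finite system of equations $\sum_js_jx_j+s=\sum_js'_jx_j+s'$ over a semiring $S$. Let $N$ be its solution set, and $N^0$ that of the system without its constant terms. We say that $S$ \emph{has finite bases} if there are always finite sets $Q\subseteq N$ and $R\subseteq N^0$ such that every element of $N$ has the form
\[ q+\sum_{r\in R}r\mu_r\qquad(q\in Q,\ \mu_r\in S). \]
For a homogeneous system, the solutions are then exactly the combinations $\sum_r r\mu_r$ of the finite set $Q\cup R$.

\begin{lemma}[Finite bases]\label{lem:bases}
Let $i\geq1$ and let $E_i$ be monoidal over $S$. Then $S$ has finite bases iff first-order $E_i$-unification with constants is finitary. Both conditions hold if nominal $E$-unification is finitary.
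\end{lemma}

\begin{theorem}[Compression]\label{thm:compress}
A component is compressible if it is monoidal over a semiring with finite bases, or is the theory of an affine, conjunctive or disjunctive set of connectives.
\end{theorem}

In the monoidal case we solve one linear system for each possible stabiliser and label of a generator.

\begin{example}
Let $\pi=(a\ b)$, and consider $X+\pi\cdot X\approx Y+Y$ in Abelian groups. Labels can be ignored here. The coefficients of a generator $u$ in the values of $X,\pi\cdot X,Y,\pi\cdot Y$ satisfy $x+x'=2y=2y'$. The solutions are generated by $(1,-1,0,0)$ and $(2,0,1,1)$. If $\pi$ fixes $u$, then also $x=x'$, and the solutions are generated by $(1,1,1,1)$. These three vectors give the unifier with context $\pi\fix Z_3$ and
\[ X\mapsto Z_1-\pi\cdot Z_1+2Z_2+Z_3,\qquad Y\mapsto Z_2+\pi\cdot Z_2+Z_3 . \]
\end{example}

\section{Limits of Fixed-Point Constraints}\label{sec:limits}

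This section presents two obstructions to finitarity. The first comes from freshness constraints alone.

\begin{definition}[Encoding a lattice]
A theory \emph{encodes a lattice} if it has terms $x\sqcap y$, $x\sqcup y$ and $\kappa(x)$, which may contain two parameters $p_1,p_2$, such that:
\begin{description}
\item[(L1)] It proves $\kappa(s)=\kappa(t)$ for every identity $s=t$ of distributive lattices, written with $\sqcap$ and $\sqcup$.
\item[(L2)] In some finite model $K$, for some values of the parameters, there are elements $0,1$ on which $\sqcap,\sqcup$ act as minimum and maximum, with $\kappa(0)\neq\kappa(1)$.
\end{description}
\end{definition}

A theory with distributive lattice operations and a non-trivial finite model encodes a lattice: take $\kappa(x)=x$ and two distinct comparable elements. This covers Boolean, Heyting and modal algebras. Interpret the parameters as two atoms, take three further atoms $a_1,a_2,a_3$, and let $P_\triangle$ be the problem
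\begin{gather*}
\kappa\bigl(X_3\sqcap X_0\sqcap(X_2\sqcup X_1)\bigr)\approx\kappa(X_3\sqcap X_0),\\
a_1\fresh X_1,\qquad a_2\fresh X_2,\qquad a_3\fresh X_3,\qquad a_2\fresh X_0 .
\end{gather*}

\begin{theorem}[Lattices]\label{thm:lattice}
If a component $E_i$ with $i\geq1$ encodes a lattice, then $P_\triangle$ has no finite complete set of unifiers. If $E_i$ is the theory of Boolean algebras, then nominal $E$-unification is nullary.
\end{theorem}

The second obstruction is a symmetry that holds only underneath a function symbol, so that a primitive constraint $\pi\fix X$ cannot express it.

\begin{theorem}[Depth two]\label{thm:depth}
Modulo the axiom
\[ \tv(\tv(x,y,z),y',z')=\tv(\tv(x,z,y),y',z'), \]
first-order unification with free function symbols is finitary, but nominal unification is not.
\end{theorem}

\section{The Classification}\label{sec:class}

For the three kinds of theories of Section~\ref{sec:prelim}, the positive and negative results leave no gap.

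\begin{theorem}[Classification]\label{thm:main}
Let $E$ be a finite disjoint union of non-trivial theories, consisting of a flat theory, monoidal theories and theories of sets of connectives. Nominal $E$-unification with fixed-point constraints is finitary if and only if
\begin{enumerate}
\item each monoidal component has finitary first-order unification with constants, and
\item each set of connectives is affine, conjunctive or disjunctive.
\end{enumerate}
Suppose that these conditions hold, and that the flat axioms and the sets of connectives are finite. Suppose also that, for each monoidal component, the semiring with its equality, the translations between terms and linear forms, and the finite bases are computable. Then $\mathtt{Unif}_E$ computes a finite complete set of unifiers.
\end{theorem}

Finite bases are computable over finite semirings by enumeration, over computable fields by Gaussian elimination, over $\mathbb N$ and $\mathbb Z$ by the standard Diophantine algorithms~\cite{BSn}, and over $\mathbb Z[h_1,\dots,h_k]$ and $\mathbb F_2[h_1,\dots,h_k]$ by Gr\"obner bases (see~\cite{Baa93}).

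\begin{corollary}
Nominal unification is decidable and finitary modulo every finite disjoint union of a non-trivial finite flat theory with copies of $\mathsf{AC}$, $\mathsf{ACU}$, $\mathsf{ACI}$, $\mathsf{ACUI}$, vector spaces over a computable field, and Abelian groups or exclusive-or with $k\geq0$ commuting homomorphisms.
\end{corollary}

\section{Related Work}

The closest work is~\cite{CFN}, whose finitarity theorem is the case $E=\mathsf C$ of Corollary~\ref{cor:finitary}, up to our convention on quantified names. Extensions to $\mathsf{AC}$ and other permutative theories were proposed in~\cite{AFN}. Theorem~\ref{thm:depth} shows that finitarity does not reach all permutative theories with finitary first-order unification. Nominal $\mathsf{AC}$-matching is treated in~\cite{ACmatch}. Interpreting a variable as a generic element with a prescribed support is the method of the completeness proofs in~\cite{CFN,GM}.

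For higher-order patterns, Boudet and Contejean gave unification algorithms modulo $\mathsf{AC}$~\cite{BC97} and modulo disjoint combinations of several theories, including Abelian groups~\cite{BC01}. Boudet considered simple syntactic theories~\cite{Bou}. In this line of work, equations between two permuted applications of one variable are kept unsolved, much like fixed-point constraints. Some of our positive instances therefore have counterparts for patterns. To our knowledge, the classification and the two counterexamples are new.

Our techniques owe much to the first-order case. The layered model, and the guessing of identifications, sorts and an order, adapt the combination methods of Schmidt-Schau\ss~\cite{SS} and Baader and Schulz~\cite{BS}. The reduction of monoidal unification to linear algebra is due to Baader~\cite{Baa89} and Nutt~\cite{Nutt}, who also showed that adjoining a finite monoid of homomorphisms preserves the unitary and finitary types~\cite{BN}. In our setting, generators also have stabilisers and supports, and may lie under binders. Finite flat theories are shallow, and first-order unification in shallow theories is finitary~\cite{CHJ}. The counting step in Theorem~\ref{thm:lattice} is the familiar communication lower bound for equality~\cite{KN}.

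\section{Conclusion}

We have determined when fixed-point constraints make nominal unification finitary for disjoint unions of flat theories, monoidal theories and theories of connectives. For flat and monoidal theories, binders create no new obstruction. For Boolean algebras they do, as they do for one permutative axiom of depth two.

We have not analysed the complexity of $\mathtt{Unif}_E$, which enumerates profiles and is not intended as a practical algorithm. A classification of all first-order theories also remains open.

\begin{thebibliography}{99}

\bibitem{NomC} Ayala-Rinc\'on, M., de Carvalho-Segundo, W., Fern\'andez, M., Nantes-Sobrinho, D.: Nominal C-unification. arXiv:1709.05384 (2017)

\bibitem{AFN} Ayala-Rinc\'on, M., Fern\'andez, M., Nantes-Sobrinho, D.: On nominal syntax and permutation fixed points. Log. Methods Comput. Sci. \textbf{16}(1), 19:1--19:36 (2020)

\bibitem{ACmatch} Ayala-Rinc\'on, M., Fern\'andez, M., Silva, G.F., Kutsia, T., Nantes-Sobrinho, D.: Nominal AC-matching. In: CICM 2023. Springer (2023)

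\bibitem{Baa89} Baader, F.: Unification in commutative theories. J. Symb. Comput. \textbf{8} (1989)

\bibitem{Baa93} Baader, F.: Unification in commutative theories, Hilbert's basis theorem, and Gr\"obner bases. J. ACM \textbf{40}(3) (1993)

\bibitem{BF} Baader, F., Fern\'andez Gil, O.: The unification type of an equational theory may depend on the instantiation preorder: from results for single theories to results for classes of theories. arXiv:2601.08710 (2026)

\bibitem{BN} Baader, F., Nutt, W.: Combination problems for commutative/monoidal theories or how algebra can help in equational unification. Appl. Algebra Eng. Commun. Comput. \textbf{7} (1996)

\bibitem{BS} Baader, F., Schulz, K.U.: Unification in the union of disjoint equational theories: combining decision procedures. J. Symb. Comput. \textbf{21} (1996)

\bibitem{BSn} Baader, F., Snyder, W.: Unification theory. In: Handbook of Automated Reasoning. Elsevier (2001)

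\bibitem{Bou} Boudet, A.: Unification of higher-order patterns modulo simple syntactic equational theories. Discrete Math. Theor. Comput. Sci. \textbf{4}, 11--30 (2000)

\bibitem{BC97} Boudet, A., Contejean, E.: AC-unification of higher-order patterns. In: CP 1997. Springer (1997)

\bibitem{BC01} Boudet, A., Contejean, E.: Combining pattern E-unification algorithms. In: RTA 2001. Springer (2001)

\bibitem{BJS} Boudet, A., Jouannaud, J.-P., Schmidt-Schau\ss, M.: Unification in Boolean rings and Abelian groups. J. Symb. Comput. \textbf{8} (1989)

\bibitem{CFGN} Caires-Santos, A.K., Fern\'andez, M., Gabbay, M.J., Nantes-Sobrinho, D.: Equational reasoning in languages with binders via permutation fixed-points. In: FSCD 2026. LIPIcs, vol. 378, article 10 (2026)

\bibitem{CFN} Caires-Santos, A.K., Fern\'andez, M., Nantes-Sobrinho, D.: Equational reasoning modulo commutativity in languages with binders. arXiv:2502.19287 (2025)

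\bibitem{CHJ} Comon, H., Haberstrau, M., Jouannaud, J.-P.: Syntacticness, cycle-syntacticness and shallow theories. Inf. Comput. \textbf{111} (1994)

\bibitem{GM} Gabbay, M.J., Mathijssen, A.: Nominal (universal) algebra: equational logic with names and binding. J. Log. Comput. \textbf{19}(6), 1455--1508 (2009)

\bibitem{GP} Gabbay, M.J., Pitts, A.M.: A new approach to abstract syntax with variable binding. Formal Aspects Comput. \textbf{13}, 341--363 (2002)

\bibitem{KN} Kushilevitz, E., Nisan, N.: Communication Complexity. Cambridge University Press (1997)

\bibitem{Nutt} Nutt, W.: Unification in monoidal theories. In: CADE-10. Springer (1990)

\bibitem{Pitts} Pitts, A.M.: Nominal Sets: Names and Symmetry in Computer Science. Cambridge University Press (2013)

\bibitem{Post} Post, E.L.: The Two-Valued Iterative Systems of Mathematical Logic. Princeton University Press (1941)

\bibitem{SS} Schmidt-Schau\ss, M.: Unification in a combination of arbitrary disjoint equational theories. J. Symb. Comput. \textbf{8} (1989)

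\bibitem{UPG} Urban, C., Pitts, A.M., Gabbay, M.J.: Nominal unification. Theor. Comput. Sci. \textbf{323}, 473--497 (2004)

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:free} -- Free Models}

\begin{proof}[of Lemma~\ref{lem:ess}]
(1) Some member of $\varphi$ is an expression over $U$, so $\ess(\varphi)$ is a finite subset of $U$. Let $U'\subseteq U''$ be infinite enlargements. If a member over $U''$ omits $u$, retract $U''$ onto $U'$, sending the new elements to an element other than $u$. This gives a member over $U'$ that omits $u$, and independence follows. If an expression equivalent to $u$ omitted $u$, then replacing $u$ by another element $u'$ would make $u$ and $u'$ equivalent. This contradicts non-triviality.

(2) Let $e\in\varphi$, and let $u\neq w$ be inessential. Some $e'\in\varphi$ omits $u$. Replacing $u$ by $w$ in both expressions shows that $e[u\mapsto w]\in\varphi$. Do this for each inessential element of $e$ in turn.

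(3) Let $h,h'$ agree on $\ess(\varphi)$. Adjoin a new element $w$ to $U$ and give it the same value under both maps. Then evaluate the member provided by (2). \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:free}]
The operations are equivariant by construction, and each $E_i$ with $i\geq1$ holds in a free $E_i$-algebra. The two sides of an instance of a flat axiom lie in one class of $T_0(M(V))$, and this class determines their value. So $M(V)$ is a model.

(1) The claim on ranks follows from Lemma~\ref{lem:ess}(1). A permutation fixing each essential element of $x$ fixes $x$, by Lemma~\ref{lem:ess}(3). This gives one inclusion. Conversely, suppose $u\in\ess(x)$ and $a\in\supp(u)\setminus\supp(x)$. For almost all $c$, the swapping $(a\ c)$ fixes $x$, so $(a\ c)\cdot u\in\ess(x)$. This element has $c$ in its support, which is impossible for almost all $c$ because $\ess(x)$ is finite.

(2) Define the extension $h$ by recursion on rank, proving equivariance at the same time. Put $h(a)=\mathtt{atom}(a)$ and $h(\langle a\rangle x)=\mathtt{abs}(a,h(x))$. The latter is well defined by~(\ref{eq:alpha}) and equivariance at smaller ranks. Send a proper class to its value under $h$. By Lemma~\ref{lem:ess}(3), this requires $h$ only on elements of smaller rank. Both steps preserve equivariance. Now every class, proper or not, is sent to its value under $h$, so $h$ preserves the operations. \qed
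\end{proof}

\begin{proof}[of Lemma~\ref{lem:generic}]
(1) The coset $K_X$ is supported by $B$ and is fixed by each $\pi$ with $\pi\fix X$ in $\Phi$. Another choice of the quantified names outside $B$ conjugates $\pi$ by an element of $\Fix(B)$. Hence the generic valuation satisfies $\Phi$, which proves the implications from left to right.

Conversely, let $\varsigma$ satisfy $\Phi$ in a model $\mathfrak A$. We may assume that it sends all variables outside $\Phi,s,t$ to the value of $\bot$. Then $D=\bigcup_X\supp(\varsigma(X))\setminus B$ is finite. Choose a bijection $\iota:\A\to\A\setminus D$ that is the identity on $B$. Define $\mathfrak A^\iota$ with the same carrier and operations, and with
\[
\pi\star x=(\iota\pi\iota^{-1})\cdot x,\qquad \mathtt{atom}^\iota(a)=\mathtt{atom}(\iota a),\qquad \mathtt{abs}^\iota(a,x)=\mathtt{abs}(\iota a,x),
\]
where $\iota\pi\iota^{-1}$ is extended by the identity on $D$. An element $x$ is now supported by $\iota^{-1}(\supp(x))$, so $\mathfrak A^\iota$ is a nominal model of $E$. Terms over $B$ have the same values in both models.

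In $\mathfrak A^\iota$, the element $\varsigma(X)$ is fixed by $\Fix(B)$. It is also fixed by each $\pi$ with $\pi\fix X$ in $\Phi$, because $\iota$ sends the quantified names outside $B\cup D$. Thus $\pi K_X\mapsto\pi\star\varsigma(X)$ is a well-defined equivariant map. Its extension from Lemma~\ref{lem:free} sends $\sem s$ and $\sem t$ to the values of $s$ and $t$ under $\varsigma$. So $\sem s=\sem t$ implies that these values are equal. If $a\fresh\sem t$, then $(a\ \iota c)$ fixes the value of $t$ in $\mathfrak A$ for almost all $c$, so $a$ is fresh for that value.

(2) Call an element \emph{reachable} from $x$ if it is obtained by passing zero or more times from a proper class to an essential element. We show by induction on $t$ that everything reachable from $\sem t$ is the value of a subterm of $t$. Only applications $t=f(t_1,\dots,t_n)$ need an argument. The essential elements of the class computing $\sem t$ are reachable from the $\sem{t_j}$. Hence $\sem t$ is either reachable from some $\sem{t_j}$, or is a proper class whose essential elements are. The induction hypothesis applies in both cases. \qed
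\end{proof}

\section{Proofs of Section~\ref{sec:unif} -- Nominal $E$-Unification}

\begin{proof}[of Theorem~\ref{thm:correct}]
The definition of $\Psi$ gives, for all $y\in W_0\sqcup\dots\sqcup W_m$,
\begin{equation}\label{eq:z}
\Psi\vDash z(gy)\approx g\cdot z(y)\quad(g\in G),\qquad \Psi\vDash a\fresh z(y)\quad(a\in A\setminus\ell(y)).
\end{equation}
Fix a nominal model and a valuation satisfying $\Psi$. Write $\hat\gamma(\omega)$ and $\hat z(y)$ for the values of $\gamma(\omega)$ and $z(y)$.

\paragraph*{Step 1: Equivariance and freshness.}
We prove the following by induction on the rank of $\omega$:
\begin{enumerate}
\item[(a)] $\hat\gamma(\omega)$ does not depend on the witness or member chosen in Figure~\ref{fig:gamma};
\item[(b)] $\hat\gamma(g\omega)=g\cdot\hat\gamma(\omega)$ for $g\in G$;
\item[(c)] $a\fresh\hat\gamma(\omega)$ for $a\in A\setminus\ell(\omega)$.
\end{enumerate}
Case (atom) is immediate, and case (var) is~(\ref{eq:z}).

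In case (abs), suppose $\omega=|[a]s|=|[b]s'|$. If $a=b$, then $|s|=|s'|$. Otherwise $a\notin\ell(|s'|)$ and $|s|=(a\ b)\cdot|s'|$. By induction, $a\fresh\hat\gamma(|s'|)$ and $\hat\gamma(|s|)=(a\ b)\cdot\hat\gamma(|s'|)$. This proves (a). For (b), use the witness $g\cdot[a]s$ for $g\omega$. For (c), use $\ell(\omega)=\ell(|s|)\setminus\{a\}$.

In cases (flat) and (layer), $\hat\gamma(\omega)$ is the value of the class $\omega$, respectively $\rho_i(\omega)$, under any map that agrees with $\hat\gamma$ and $\hat z$ on its essential elements. This follows from Lemma~\ref{lem:ess}(3) and proves (a). The class depends equivariantly on $\omega$, so (b) follows from the induction hypothesis and~(\ref{eq:z}). The labels of the essential elements are contained in $\ell(\omega)$, by Lemma~\ref{lem:free}(1) or (C3). All other arguments are $\bot$, whose value has empty support. This proves (c).

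\paragraph*{Step 2: $\hat\gamma$ respects the terms of $\mathcal T$.}
By (a), we have $\hat\gamma(|a|)=\mathtt{atom}(a)$ and $\hat\gamma(|[a]s|)=\mathtt{abs}(a,\hat\gamma(|s|))$ for all atoms and abstractions in $\mathcal T$. We claim that, for $s=f(s_1,\dots,s_n)\in\mathcal T$,
\[ \hat\gamma(|s|)=f(\hat\gamma(|s_1|),\dots,\hat\gamma(|s_n|)). \]
If $f\in\Sigma_0$, the right-hand side is the value under $\hat\gamma$ of the class of $f(|s_1|,\dots,|s_n|)$. If that class is proper, its value is $\hat\gamma(|s|)$ by Step~1. Otherwise it contains the element $|s|$, with the same conclusion.

If $f\in\Sigma_i$ with $i\geq1$, evaluate $T_i(\Omega_i\sqcup W_i)$ using $\hat\gamma$ and $\hat z$. This homomorphism sends $\rho_i(\omega)$ to $\hat\gamma(\omega)$ for every $\omega\in\Omega$, by (C1) if $\omega\in\Omega_i$ and by Step~1 otherwise. Applying it to (C2) proves the claim.

\paragraph*{Step 3: $(\Psi,\sigma)$ is a unifier.}
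By induction on $s\in\mathcal T$, the value of $s\sigma$ is $\hat\gamma(|s|)$. Suspensions use (b), and the other cases use Step~2. Since $(\Phi,\tau)$ is a unifier, $|s|=|t|$ for each equation $s\approx t$ of $P$, and $a\notin\ell(|t|)$ for each constraint $a\fresh t$ of $P$. Together with (c), this gives $\Psi\vDash P\sigma$.

\paragraph*{Step 4: $(\Psi,\sigma)$ is more general.}
Let $d$ be the identity on $W_0$, and the realisation from (C4) on each other $W_i$. Let $Z_w\delta$ be a term over $B$ with value $d(w)$. Since $d$ is equivariant and does not enlarge labels, Lemma~\ref{lem:generic} gives $\Phi\vDash\Psi\delta$. Also $\sem{z(y)\delta}=d(y)$ for all $y$. Induction on rank now gives $\sem{\gamma(\omega)\delta}=\omega$, using Lemma~\ref{lem:ess}(3) in cases (flat) and (layer), and (C4) in the latter. Hence $\sem{X\sigma\delta}=\sem{X\tau}$ for $X\in\Var(P)$, and Lemma~\ref{lem:generic} completes the proof. \qed
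\end{proof}

\begin{proof}[of Corollary~\ref{cor:finitary}]
There are finitely many profiles, and finitely many listed pairs for each. Fixing the choices in the construction, we obtain finitely many unifiers. They form a complete set by Theorem~\ref{thm:correct}.

Let $m=0$ and $\omega\in W_0$. Take a smallest $s\in\mathcal T$ with $|s|=\omega$. It is not an atom or an abstraction. If it were an application, its class would not be proper, so by Lemma~\ref{lem:ess}(1) one of its arguments would have value $\omega$. Thus $s$ is a suspension. Each orbit of $W_0$ therefore has a representative $w=|X|$ with $X\in\Var(P)$, and we may choose $Z_w=X$. Step~4 then works with $\delta=\tau$. For variables $Y$ outside $P$ we have $Y\sigma\tau=Y\tau$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:bases}]
\emph{Either kind of finitarity gives finite bases.} Assume first that $E_i$ has a zero. Read a linear system as the unification problem with equations
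\[ \textstyle\sum_js_jX_j+sa\ \approx\ \sum_js'_jX_j+s'a, \]
where $a$ is a free constant in the first-order case and an atom in the nominal case. Each $x\in N$ gives a unifier $X_j\mapsto x_ja$, with empty context.

Let $\sigma$ belong to a finite complete set. Expand the values of the terms $X_j\sigma$ as $q_ja+\sum_ur_{u,j}u$, where $u$ ranges over finitely many generators other than $a$. In the nominal case this is done in the generic model, viewed as $T_i(U_i)$. There, Lemma~\ref{lem:generic} lets us replace each $u$ by a term and regard the expansion as a valid equation. Comparing coefficients shows that $q\in N$ and $r_u\in N^0$.

If $X_j\mapsto x_ja$ is an instance of $\sigma$ by $\delta$, apply $\delta$ to the expansion, using~(\ref{eq:subst}) in the nominal case, and compare the coefficients of $a$. This gives $x=q+\sum_ur_u\mu_u$, where $\mu_u$ is the coefficient of $a$ in the value of $u\delta$. Collecting the vectors $q$ and $r_u$ over all $\sigma$ gives $Q$ and $R$.

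If $E_i$ has no zero, treat separately the solutions whose non-zero coordinates form a given set $J$, and delete the other unknowns. If such a solution exists, then in each equation either both sides are the zero form or neither is, because sums and products of non-zero scalars are non-zero. Discard the equations of the first kind and argue as above. Then pad the resulting vectors with zeros and take the union over all $J$.

\emph{Finite bases give first-order finitarity.} Take a problem with constants $k_1,\dots,k_n$, and a unifier of it. For each generator $y$, consider the vector of coefficients of $y$ in the images of the unknowns $X_j$. For $y=k_l$ this vector solves a linear system determined by the problem. For all other $y$ it solves the common homogeneous part of these systems. Let $R$ generate the homogeneous solutions. Then the vectors have the forms $q_l+\sum_rr\mu_{y,r}$ and $\sum_rr\mu_{y,r}$ respectively, with $q_l$ from a finite set. So the unifier is an instance of
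\[ \textstyle X_j\mapsto\sum_lq_{l,j}k_l+\sum_{r\in R'}r_jZ_r \qquad\text{by}\qquad Z_r\mapsto\sum_y\mu_{y,r}y, \]
where $R'$ consists of those $r$ for which the last sum is non-zero. These substitutions are unifiers, and there are finitely many. In the case without zero, their linear forms are non-zero because they have non-zero instances. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:compress}]
Fix a profile and a unifier with that profile, and view $M$ as $T_i(U_i)$. Let $U'$ be the set of elements of $U_i$ that are essential in some $\omega\in\Omega$. It is finite and $G$-invariant, and it contains $\Omega_i$. Its elements are definable by Lemma~\ref{lem:generic}. Choose a representative of each $G$-orbit in $U'$.

A \emph{type} is a pair $\theta=(H,D)$ of a subgroup $H\leq G$ and an $H$-invariant set $D\subseteq A$. The type of $u\in U'$ consists of its stabiliser in $G$ and its label. For $u\in\Omega_i$ it is determined by the profile.

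\paragraph*{Monoidal theories.}
The \emph{column} of $u\in U'$ is the vector $c_u\in S^\Omega$ in which $c_u(\omega)$ is the coefficient of $u$ in $\omega$. Let $G$ act on vectors by $(gc)(\omega)=c(g^{-1}\omega)$, so that $c_{gu}=gc_u$. For a type $\theta=(H,D)$, consider these equations in $x\in S^\Omega$:
\begin{enumerate}
\item[(i)] $x(|f(s_1,\dots,s_n)|)=\sum_jf_j\,x(|s_j|)$ for $f(s_1,\dots,s_n)\in\mathcal T$, where $f\in\Sigma_i$ denotes the linear form with coefficients $f_j$;
\item[(ii)] $hx=x$ for $h\in H$;
\item[(iii)] $x(\omega)=0$ whenever $D\not\subseteq\ell(\omega)$.
\end{enumerate}
Let $N_\theta$ be the set of solutions that vanish on $\Omega_i$. For $u\in\Omega_i$ of type $\theta$, let $N_u$ be the set of solutions that have $x(u)=1$, vanish on the rest of $\Omega_i$, and vanish on the elements of sort $i$ whose rank is at most that of $u$.

These systems depend only on the profile. Fix a finite generating set $R_\theta$ of $N_\theta$. The solutions of the homogeneous system associated with $N_u$ lie in $N_\theta$. So we can also fix a finite set $Q_u\subseteq N_u$ with $N_u\subseteq Q_u+N_\theta$.

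Let $u$ be a representative of type $\theta$. By Lemma~\ref{lem:free}(1), its column lies in $N_u$ if $u\in\Omega_i$, and in $N_\theta$ otherwise. Hence
\[ c_u=q_u+\sum_{r\in R_\theta}r\mu_{u,r}, \]
with $q_u\in Q_u$ in the first case and $q_u=0$ in the second. For $r\in R_\theta$, put
\[ e_{\theta,r}=\sum_{u}\mu_{u,r}\,u, \]
summing over the representatives of type $\theta$. If this form is non-zero, it is a definable element of $M$, it is fixed by $H$, and its label is contained in $D$. Let $W$ consist of the triples $(\theta,r,gH)$ with $e_{\theta,r}\neq0$ and $gH\in G/H$. Give such a triple the label $g(D)$, and put $d(\theta,r,gH)=g\cdot e_{\theta,r}$. This is a realisation.

We define $\rho$ by giving the column of each generator. The column of $gu\in\Omega_i$, for a representative $u$, is $gq_u$. The column of $(\theta,r,gH)$ is $gr$. By (ii) these are well defined, and $\rho$ is equivariant.

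Condition (C1) follows from the prescribed values on $\Omega_i$. Condition (C2) holds because all columns satisfy (i), a $G$-invariant system. Condition (C3) follows from (iii) and the rank condition in $N_u$. For (C4), let $u$ be a representative of type $\theta$. The coefficient of $gu$ in the value of $\rho(\omega)$ is
\[ (gq_u)(\omega)+\sum_{r\in R_\theta}(gr)(\omega)\,\mu_{u,r}=(gc_u)(\omega)=c_{gu}(\omega), \]
so that value is $\omega$. In the case without zero, this also shows $\rho(\omega)\neq0$, so that $\rho(\omega)$ is a term of the theory.

The pair $(W,\rho)$ is determined by the representatives in $\Omega_i$, their vectors $q_u$, and the set of pairs $(\theta,r)$ with $e_{\theta,r}\neq0$. For a fixed profile there are finitely many such choices.

\paragraph*{Connectives.}
Let $*$ be $\oplus$, $\wedge$ or $\vee$, as appropriate. As a Boolean function of $U_i$, each element of $M$ is the $*$-product of a constant and its essential elements. Note that $x*x*x=x$.

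Suppose that some term depends on at least two variables. Then $x*y*z$ is a term function. For $\wedge$ and $\vee$, identifying variables gives $x*y$. For $\oplus$, it gives $t=k\oplus x\oplus y$ or $t=k\oplus x\oplus y\oplus z$, and we take $t(t(x,y),z)$ or $t(x,x,t(x,y,z))$ respectively. Thus all products with an odd number of factors are term functions.

Group the representatives $u\notin\Omega_i$ by their type and by the set $\{\omega\in\Omega\mid u\in\ess(\omega)\}$. Split each group into at most two blocks of odd size. If instead no term depends on two variables, then $|U'|\leq|\Omega|$, and we use singleton blocks. In either case the number of blocks is bounded in terms of $P$.

For each block $J$ of type $(H,D)$, put into $W$ the pairs $(J,gH)$ with $gH\in G/H$. Give such a pair the label $g(D)$, and let $d(J,gH)$ be the $*$-product of the elements $gu$ with $u\in J$. This is a realisation. Consider the $G$-equivariant map $U_i\to\Omega_i\sqcup W$ that fixes $\Omega_i$, sends $gu$ to $(J,gH)$ for $u\in J$, and sends $U_i\setminus U'$ to $|\bot|$. Let $\rho$ be the induced homomorphism, restricted to $\Omega$. Then (C1) and (C2) hold.

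For a given $\omega$ and $(J,gH)$, either all or none of the elements $gu$ with $u\in J$ are essential in $\omega$. Since $|J|$ is odd, $\rho$ replaces their product with the single factor $(J,gH)$, and $d$ restores it. This proves (C4), and with Lemma~\ref{lem:free}(1) it proves (C3). Finally, $W$ has bounded size, and a finite set of variables carries finitely many Boolean functions. So there are finitely many pairs $(W,\rho)$, up to renaming the elements of $W$. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:limits} -- Limits of Fixed-Point Constraints}

\begin{proof}[of Theorem~\ref{thm:lattice}]
For $n\geq1$, take variables $Z_{j,l}$ with $1\leq j\leq3$ and $1\leq l\leq n$. Let $\Phi_n$ consist of the constraints $a_k\fresh Z_{j,l}$ with $k\neq j$. Define $\tau_n$ as follows, where $\bigwedge$ and $\bigvee$ denote iterated $\sqcap$ and $\sqcup$:
\begin{align*}
X_3&\mapsto\textstyle\bigwedge_l(Z_{1,l}\sqcup Z_{2,l}), & X_0&\mapsto\textstyle\bigvee_lZ_{3,l},\\
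X_2&\mapsto\textstyle\bigvee_l(Z_{1,l}\sqcap Z_{3,l}), & X_1&\mapsto\textstyle\bigvee_l(Z_{2,l}\sqcap Z_{3,l}).
\end{align*}
In distributive lattices these terms satisfy
\[ \textstyle X_3\sqcap X_0\ \leq\ \bigvee_l\bigl((Z_{1,l}\sqcup Z_{2,l})\sqcap Z_{3,l}\bigr)\ =\ X_2\sqcup X_1 . \]
By (L1) they solve the equation of $P_\triangle$. The freshness constraints follow from $\Phi_n$, so $(\Phi_n,\tau_n)$ is a unifier. We show that a fixed unifier $(\Psi,\sigma)$ lies below only finitely many of these.

\paragraph*{Step 1: The fixed unifier.}
View a generic model for $(\Psi,\sigma)$, over a set containing the atoms of $P_\triangle$, as $T_i(U_i)$. Put $F_j=\sem{X_j\sigma}$. Let $Y\subseteq U_i$ consist of $p_1,p_2$ and the essential elements of $F_0,\dots,F_3$. By Lemma~\ref{lem:ess}(2), we have $F_j\in T_i(Y)$. By freeness,
\begin{equation}\label{eq:tri}
\kappa\bigl(F_3\sqcap F_0\sqcap(F_2\sqcup F_1)\bigr)=\kappa(F_3\sqcap F_0)
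\end{equation}
is an identity of $E_i$ in the variables $Y$. If $a_k\fresh X_j$ belongs to $P_\triangle$, then $a_k$ is fresh for every essential element of $F_j$, by Lemma~\ref{lem:free}(1). For $u\in Y$, choose a term $t_u$ with value $u$, taking the atoms themselves for $p_1,p_2$.

\paragraph*{Step 2: Evaluating an instance.}
Suppose $(\Psi,\sigma)\lesssim(\Phi_n,\tau_n)$ by $\delta$. Work in $M'=M(\Phi_n,B)$ for a sufficiently large $B$, and put $u'=\sem{t_u\delta}$. By Lemma~\ref{lem:generic} and~(\ref{eq:subst}), the value of $F_j$ under $u\mapsto u'$ is $\sem{X_j\tau_n}$, and $a_k\fresh u$ implies $a_k\fresh u'$.

For $\alpha\in\{1,\dots,n\}^3$, define a $\Sigma_i$-homomorphism $h_\alpha:M'\to K$ on the free generators. The atoms $p_1,p_2$ receive the values in (L2). Writing $[\cdot]$ for the truth value in $\{0,1\}\subseteq K$, put
\[ \sem{Z_{1,l}}\mapsto[l\neq\alpha_1],\qquad \sem{Z_{2,l}}\mapsto[l=\alpha_2],\qquad \sem{Z_{3,l}}\mapsto[l=\alpha_3]. \]
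All other generators are sent to $0$. The values of $X_3\tau_n$, $X_0\tau_n$, $X_2\tau_n$, $X_1\tau_n$ under $h_\alpha$ are, in this order,
\begin{equation}\label{eq:values}
[\alpha_1=\alpha_2],\qquad 1,\qquad [\alpha_1\neq\alpha_3],\qquad [\alpha_2=\alpha_3].
\end{equation}
The stabiliser of $\sem{Z_{k,l}}$ is $\Fix(B\setminus\{a_j\mid j\neq k\})$, so its support contains $a_k$. Hence it is not essential in any element for which $a_k$ is fresh. Consequently, if $a_k\fresh u$, then $h_\alpha(u')$ does not depend on $\alpha_k$.

\paragraph*{Step 3: Mixing two assignments.}
Suppose $n>|K|^{|Y|}$. Then there are $l\neq l'$ with $h_{(1,l,1)}(u')=h_{(1,l',1)}(u')$ for all $u\in Y$. Put $\alpha=(l,l,l)$ and $\beta=(l,l',l)$. By Step~2, we have $h_\alpha(u')=h_\beta(u')$ if $a_2\fresh u$, and also if both $a_1\fresh u$ and $a_3\fresh u$. Define $\nu:Y\to K$ by
\[ \nu(u)=\begin{cases}h_\beta(u')&\text{if }a_1\fresh u,\\ h_\alpha(u')&\text{otherwise.}\end{cases} \]
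On the essential elements of $F_1$, this assignment agrees with $u\mapsto h_\beta(u')$. On those of $F_0,F_2,F_3$, it agrees with $u\mapsto h_\alpha(u')$. It gives $p_1,p_2$ their prescribed values. By~(\ref{eq:values}), the values of $F_3,F_0,F_2,F_1$ under $\nu$ are $1,1,0,0$. Identity~(\ref{eq:tri}) then gives $\kappa(0)=\kappa(1)$, contrary to (L2). So $n\leq|K|^{|Y|}$, and no finite set of unifiers is complete.

\paragraph*{Step 4: Boolean algebras.}
Use $\wedge$, $\vee$ and $\kappa(x)=x$ in $P_\triangle$. Take two unifiers $(\Psi,\sigma)$ and $(\Psi',\sigma')$, and rename apart the variables in their contexts and in their images of $X_0,\dots,X_3$. Take a new variable $Z$, add $a_1,a_2,a_3\fresh Z$ to the union of the contexts, and put
\[ X_j\mapsto(Z\wedge X_j\sigma)\vee(\neg Z\wedge X_j\sigma'). \]
This is a unifier, since $(x,x')\mapsto(z\wedge x)\vee(\neg z\wedge x')$ is a Boolean homomorphism. It lies below both given unifiers: send $Z$ to $1$ or $0$, and the variables of the other unifier to $0$. Hence a minimal complete set could have only one element. By Step~3, none exists. \qed
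\end{proof}

\begin{proof}[of Theorem~\ref{thm:depth}]
We first describe the free algebra, together with an involution $\dagger$. Its elements are built inductively. They are generators, free symbols applied to elements, or triples $(\{x,x^\dagger\},y,z)$. The involution exchanges the last two entries of a triple and fixes all other elements. Put $\tv(x,y,z)=(\{x,x^\dagger\},y,z)$.

The axiom holds in this algebra. Conversely, terms with the same value are provably equal, by induction on size. Indeed, if the root is $\tv$, then the last two arguments have equal values, and the first arguments have equal values after at most one application of the axiom at the root. So the algebra is free.

\paragraph*{First-order unification is finitary.}
Given a unifier, write $|s|$ for the value of a subterm $s$ of the problem under it. Let $\Omega$ be the closure of these values under $\dagger$. We define terms $\gamma(\omega)$ for one pair $\{\omega,\omega^\dagger\}$ at a time, by recursion on depth.
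\begin{itemize}
\item If the pair contains $\omega=|\tv(s_1,s_2,s_3)|$ for some subterm, choose one. Put $\gamma(\omega)=\tv(\gamma|s_1|,\gamma|s_2|,\gamma|s_3|)$ and $\gamma(\omega^\dagger)=\tv(\gamma|s_1|,\gamma|s_3|,\gamma|s_2|)$. These agree when $\omega=\omega^\dagger$.
\item If $\omega=|f(s_1,\dots,s_n)|$ for a subterm with $f$ free, put $\gamma(\omega)=f(\gamma|s_1|,\dots,\gamma|s_n|)$.
\item Otherwise use new variables. Put $\gamma(\omega)=z$ if $\omega=\omega^\dagger$. If not, put $\gamma(\omega)=\tv(z_1,z_2,z_3)$ and $\gamma(\omega^\dagger)=\tv(z_1,z_3,z_2)$.
\end{itemize}
In every case, $\gamma(\omega)$ and $\gamma(\omega^\dagger)$ are interchangeable as first arguments of $\tv$. A triple determines its last two arguments, and its first argument up to $\dagger$. Hence $\gamma|\tv(t_1,t_2,t_3)|$ is provably equal to $\tv(\gamma|t_1|,\gamma|t_2|,\gamma|t_3|)$ for every such subterm of the problem, chosen or not. The same holds for free symbols. So $X\mapsto\gamma|X|$ is a unifier.

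Sending the new variables to the elements, or the arguments of triples, that they stand for recovers the given unifier. The construction depends only on $\Omega$ as a set with an involution and on the map $s\mapsto|s|$. Since $\Omega$ has at most twice as many elements as there are subterms, finitely many unifiers suffice.

\paragraph*{Nominal unification is not finitary.}
Take the axiom as the component $E_1$. Let $\pi=(a\ b)$, and consider the problem
\[ \tv(\pi\cdot X,\bot,\bot)\approx\tv(X,\bot,\bot). \]
In a generic model, viewed as $T_1(U_1)$, call $x$ \emph{stable} if $\pi\cdot x\in\{x,x^\dagger\}$. The problem says that the value of $X$ is stable. Comparing first entries shows that if $\tv(x,y,z)$ is stable, then so is $x$.

Put $t_0=\bot$ and $t_{n+1}=\tv(t_n,a,b)$, and identify these terms with their values. By induction, $\pi\cdot t_n=t_n^\dagger$. So $X\mapsto t_n$, with empty context, is a unifier. For $n\geq1$, neither $t_n$ nor $t_n^\dagger$ is fixed by $\pi$.

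Let $(\Psi,\sigma)$ be any unifier. By Lemmas~\ref{lem:ess}(2) and~\ref{lem:generic}(2), the element $\sem{X\sigma}$ is a $\tv$-term in definable elements of $U_1$. Following first arguments, we reach such an element $u$ after some number $k$ of steps. It is stable and $u^\dagger=u$. So $\Psi\vDash\pi\cdot s\approx s$ for a term $s$ with value $u$.

Suppose $X\mapsto t_n$ is an instance of this unifier by $\delta$, with $n>k$. Following first arguments again shows that $s\delta$ has value $t_{n-k}$ or $t_{n-k}^\dagger$. By~(\ref{eq:subst}), this value is fixed by $\pi$, a contradiction. So each unifier covers only finitely many $t_n$. \qed
\end{proof}

\section{Proof of Section~\ref{sec:class} -- The Classification}

\begin{proof}[of Theorem~\ref{thm:main}]
Conditions (1) and (2) are sufficient by Lemma~\ref{lem:bases}, Theorem~\ref{thm:compress} and Corollary~\ref{cor:finitary}. Condition (1) is necessary by Lemma~\ref{lem:bases}.

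\paragraph*{Necessity of (2).}
We use the following consequence of Post's classification~\cite{Post}. A set of connectives that is not affine, conjunctive or disjunctive defines at least one of the ternary majority function, $x\wedge(y\vee z)$ and $x\vee(y\wedge z)$. By Theorem~\ref{thm:lattice}, it suffices to encode a lattice in each case. For majority, take
\[ x\sqcap y=\mathrm{maj}(x,y,p_1),\qquad x\sqcup y=\mathrm{maj}(x,y,p_2),\qquad \kappa(x)=\mathrm{maj}(x,p_1,p_2). \]
If $t$ is either of the other two functions, take
\[ x\sqcap y=t(x,y,y),\qquad x\sqcup y=t(p_1,x,y),\qquad \kappa(x)=t(p_1,x,x). \]
For each value of the parameters in $\{0,1\}$, either $\kappa$ is constant, or $\kappa$ is the identity and $(\sqcap,\sqcup)$ is $(\wedge,\vee)$ or $(\vee,\wedge)$. This proves (L1). The second alternative occurs for some value, which proves (L2), after exchanging the names of the two elements if necessary.

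\paragraph*{Effectivity.}
The candidate profiles can be enumerated. Under the stated assumptions, the proof of Theorem~\ref{thm:compress} gives a computable finite list of pairs $(W,\rho)$ for each. Equality in $T_i(Y)$ is decidable for finite $Y$: compare coefficients, compare truth tables, or, for $i=0$, close the finitely many axiom instances under equivalence. Essential elements are computable, since $u$ is essential exactly when replacing it by a new element changes the class. So the construction of Section~\ref{ssec:build} is effective. We discard data that fail the required equivariance, or for which the construction is undefined or does not descend in rank.

It remains to decide whether a constructed pair $(\Psi,\sigma)$ is a unifier. By Lemma~\ref{lem:generic}, we may test this in $M(\Psi,A)$. If $w$ has stabiliser $H$ and label $D$, then $K_{Z_w}=H\,\Fix(D)$. Thus $\sem{g\cdot Z_w}$ has support $g(D)$, and it equals $\sem{g'\cdot Z_w}$ iff $g^{-1}g'$ agrees on $D$ with an element of $H$.

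Represent definable elements as finite trees. The leaves are atoms and suspensions. The other nodes are abstractions, and proper classes with their essential elements as children. Supports are computed recursively, using Lemma~\ref{lem:free}(1). Equality is decided by recursion on height: use~(\ref{eq:alpha}) for abstractions, and compare classes in $T_i(Y)$ after identifying equal children. With these tests, the value of a term is computed from those of its arguments. Hence all constraints of $P\sigma$ can be checked. \qed
\end{proof}

\end{document}
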